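# Complexity Dichotomies for Interval Ordering with Continuous Piecewise Linear and Polynomial Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the interval ordering problem of Dürr et al., intervals are processed one at a time, each pays a function $f$ of the length it newly covers, and the total cost is to be minimized. Pawlowski and Froese gave polynomial-time algorithms when $f-f(0)$ is subadditive or superadditive and asked which properties of $f$ determine the complexity. We answer this question for two classes of functions, assuming rational coefficients, breakpoints and inputs. For every continuous piecewise linear $f$ with finitely many pieces, the problem is either polynomial-time solvable or NP-complete, according to an explicit and decidable criterion. For every polynomial $f$, a second explicit criterion shows that it is either NP-complete or solvable in quasi-polynomial time. Under the Exponential Time Hypothesis (ETH), quasi-polynomial time cannot be avoided: we give a polynomial of degree nine for which the problem is neither in P nor NP-hard. Assuming ETH, we also rule out fixed-parameter tractability in the number of components of the exposed parts.

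## 1 Introduction

Let $\mathcal I=\{I_1,\dots,I_n\}$ be a set of half-open intervals. In an ordering $\pi$ of $\mathcal I$, the *exposed part* $E_{\pi,j}$ of $I_j$ consists of the points of $I_j$ that lie in no earlier interval. We write $|E_{\pi,j}|$ for its total length. Each cost function $f\colon[0,\infty)\to\mathbb R$ defines the following problem.

> **Problem 1.** $f$-Interval Ordering.
> **Input:** Intervals $I_1,\dots,I_n$ with rational endpoints and a rational number $W$.
> **Question:** Does some ordering $\pi$ satisfy $\sum_{j=1}^n f(|E_{\pi,j}|)\le W$?

Dürr et al. [1] derived the problem from the reconstruction of protein backbones. There, an interval stands for a distance constraint, and checking it costs $2^x$ if $x$ of its binary variables are still undetermined. They solved special cases with agreeable or laminar intervals and proved NP-hardness for a discontinuous cost function.

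Pawlowski and Froese [2] obtained $O(n^5)$-time algorithms for arbitrary intervals whenever $f-f(0)$ is subadditive or superadditive. They also proved NP-hardness for piecewise linear functions that have a convex kink whose two slopes strictly enclose the slope at zero. Souza, da Rocha and Lavor [3] improved the superadditive case to $O(n^4)$ time and studied interval-dependent costs. Souza et al. [4] proved hardness for general hypergraphs. These results do not locate the boundary between easy and hard cost functions, which is posed as a challenge in [2]. For instance, they cover neither $x^3-x^2$ nor $x^2-x^3$.

**Our Results.** Both classifications are stated in terms of the *normalized* cost function
$$g(x):=f(x)-f(0)-f'(0)\,x,$$
where $f'(0)$ is the right derivative. All coefficients and breakpoints are rational, and piecewise linear functions have finitely many pieces.

First let $f$ be continuous and piecewise linear. A *descent point* is an $x>0$ at which the left slope of $g$ is negative. A pair $(x,y)$ is *$K$-stable* if $x$ is a descent point, $y>0$, and
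$$g(x+ky)>g(x)+k\,g(y)\qquad\text{for }k=1,\dots,K.$$
We call $g$ *tame* if for some $K$ it has no $K$-stable pair. We prove that the problem is polynomial-time solvable if $g$ is tame and NP-complete otherwise. Within this class, the two known tractable cases are the simplest reasons for tameness: a superadditive $g$ has no descent point, and a subadditive $g$ has no $1$-stable pair.

Now let $f$ be a polynomial of degree at least two. At zero and at a critical point $m>0$ of $g$, write
$$g(t)=c\,t^p+O(t^{p+1}),\qquad g(m+t)-g(m)=c_m t^q+O(t^{q+1}),\qquad c,c_m\ne0.\tag{1}$$
The point $m$ is a *saddle* if $q$ is odd. A saddle is *flat* if $c_m$ has the sign of $c$ and either $q>p$, or $q=p$ and $|c_m|<|c|$. We prove that the problem is NP-complete if $g$ has a local minimum in $(0,\infty)$ or a flat saddle. Otherwise it is solvable in quasi-polynomial time, and in polynomial time if moreover $g'$ has no multiple positive root. In particular, $x^3-x^2$ is hard and $x^2-x^3$ is easy. Under ETH, the quasi-polynomial bound is tight for some polynomial.

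Section 3 develops the algorithmic tools, Section 4 gives the algorithms, and Section 5 gives the lower bounds. Section 6 answers a parameterized question from [2], assuming ETH. Table 1 summarizes the results.

**Table 1.** Complexity for arbitrary intervals. Here $N$ is the input length in bits, and the first two rows count operations.

| Cost function | Condition on $g$ | Complexity |
|---|---|---|
| $f-f(0)$ subadditive | none | $O(n^5)$ [2] |
| $f-f(0)$ superadditive | none | $O(n^4)$ [3] |
| continuous piecewise linear | tame | P (Theorem 6) |
| continuous piecewise linear | not tame | NP-complete (Theorem 11) |
| polynomial | local minimum in $(0,\infty)$ or flat saddle | NP-complete (Theorem 15) |
| polynomial | neither | $N^{O(\log N)}$ (Theorem 9) |
| polynomial | neither, and all positive roots of $g'$ simple | P (Theorem 9) |
| one polynomial of degree nine | neither | not in $N^{o(\log N)}$ time under ETH (Theorem 17) |

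## 2 Preliminaries

The function $f$ is fixed, and all constants, including exponents of running times, may depend on it. Input numbers are encoded in binary, so every positive exposed length is at least $2^{-N}$. For both classes of functions, the problem is clearly in NP. We write $[k]:=\{1,\dots,k\}$ and $y(S):=\sum_{i\in S}y_i$.

The exposed lengths always sum to $|\bigcup\mathcal I|$. Replacing $f$ by $g$ therefore shifts the costs of all orderings by the same amount, and from now on we measure costs with $g$.

As in [2], a *covered area* is a possibly empty union of input intervals. Its maximal intervals are its *components*, and a covered area with one component is a *covered interval*. There are $O(n^2)$ covered intervals. For a covered area $A$, let $\operatorname{opt}(A)$ be the minimum cost of a sequence of input intervals with union $A$. This value is additive over components. Since $g(0)=0$, intervals with empty exposed part can be added or removed for free. Thus we have to compute $\operatorname{opt}(\bigcup\mathcal I)$.

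Our reductions start from the following problem.

> **Problem 2.** Choice Sum.
> **Input:** Non-empty finite sets $U_1,\dots,U_k$ of non-negative integers and an integer $T\ge0$.
> **Question:** Can one pick a number from each set such that the sum is $T$?

The case $U_i=\{0,u_i\}$ is the NP-hard Subset Sum problem [5]. By the sparsification lemma [6] and the textbook reduction from 3-SAT, ETH implies the following: for some $\zeta>0$, Subset Sum with $\nu$ numbers of $O(\nu)$ bits cannot be solved in $O(2^{\zeta\nu})$ time. Splitting the numbers into $k$ groups and listing the subset sums of each group gives an equivalent Choice Sum instance of size $2^{\nu/k}\nu^{O(1)}$.

## 3 Arbitrary Cost Functions

This section only uses $g(0)=0$. We rearrange the recursion of Pawlowski and Froese [2, Lemma 1] so that all of its exponential work lies in one subproblem.

A *window* is an interval $V=[s,t)$ between two input endpoints. An interval $[a,b)$ is *inner* if $s<a$ and $b<t$. An *inner cover* $B$ is a possibly empty union of inner input intervals. Its *exposure* and its *cost* are
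$$x(B):=|V|-|B|>0\qquad\text{and}\qquad \operatorname{opt}(B)+g(x(B)).$$
The *window problem* asks for an inner cover of minimum cost. We denote this cost by $\operatorname{val}(V)$.

**Lemma 1.** *For a covered interval $C=[a,b)$,*
$$\operatorname{opt}(C)=\min\{\operatorname{opt}([a,s))+\operatorname{val}([s,t))+\operatorname{opt}([t,b))\}.$$
*The minimum ranges over all windows $[s,t)$ such that $[s,t)\subseteq I\subseteq C$ for some $I\in\mathcal I$ and both $[a,s)$ and $[t,b)$ are covered areas.*

*Proof.* For "$\le$", concatenate optimal sequences for $[a,s)$, for $[t,b)$ and for an optimal inner cover $B$. Then append $I$, whose exposed part is $[s,t)\setminus B$.

For "$\ge$", take an optimal sequence for $C$ without empty exposed parts. Let $E$ be its last exposed part, and let $[s,t)$ be the smallest interval containing $E$. The earlier intervals have union $C\setminus E$. Hence each of them lies in $[a,s)$, lies in $[t,b)$, or is inner. These three groups do not affect each other's exposed parts. ∎

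We process the covered intervals by increasing length. For each $C$, we store an optimal sequence without empty exposed parts, and we let $\operatorname{last}(C)$ be its last exposed length. By Lemma 1, it suffices to solve polynomially many window problems, and in each of them this information is available for all inner covered intervals.

Fix a window $V$. Our algorithms list candidate covers and return the cheapest one. For $r\ge1$, the following two families can be listed in $N^{O(r)}$ time.

- $\mathcal A_r$ contains every union of at most $r$ inner covered intervals together with all inner input intervals of length at most $\tau$, for any $\tau\ge0$.
- $\mathcal B_r$ contains, for every set of at most $r$ input endpoints, the union of all inner input intervals that contain none of these points.

The next lemma describes how a cover can be modified. It refines the exchange arguments in [2, Lemmas 6 and 10].

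**Lemma 2.** *Let $B$ be an inner cover with exposure $x$.*

*(a) Let $y_1,\dots,y_r$ be the values $\operatorname{last}(C)$ of the components of $B$. Then $B\in\mathcal A_r$. For each $S\subseteq[r]$, some inner cover $B'$ has exposure $x+y(S)$ and $\operatorname{opt}(B')\le\operatorname{opt}(B)-\sum_{i\in S}g(y_i)$.*

*(b) There are $r\ge0$ and $y_1,\dots,y_r>0$ with the following properties. First, $B\in\mathcal B_r$. Second, for each $S\subseteq[r]$, some inner cover $B'$ has exposure $x-y(S)$ and $\operatorname{opt}(B')\le\operatorname{opt}(B)+\sum_{i\in S}g(y_i)$.*

*Proof.* For (a), delete the last interval from the stored sequence of each component in $S$.

For (b), cut the line at all endpoints and list the segments of $V\setminus B$ from left to right. For each inner input interval $J\not\subseteq B$, the set $J\setminus B$ is a run of consecutive segments in this list. We use the classical greedy method for piercing intervals: select a run that ends first, mark the start point of its last segment, discard all runs containing this segment, and repeat.

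The selected runs $J_1\setminus B,\dots,J_r\setminus B$ are disjoint. An inner input interval lies in $B$ exactly if it contains no marked point, so $B\in\mathcal B_r$. Put $y_i:=|J_i\setminus B|$. To obtain $B'$, append the intervals $J_i$ with $i\in S$. ∎

A third kind of candidate comes from rounding lengths while keeping costs exact, as is common for constrained shortest paths [7]. Fix rational constants $\varepsilon,Z>0$. A component $C$ is *heavy* if $\operatorname{last}(C)>\varepsilon$. The set $V\setminus B$ consists of at most $n+1$ maximal intervals, called *gaps*. Round each gap length down to a multiple of $\varepsilon/(n+1)$, add the results, and cap the sum at $Z$. The *signature* of $B$ consists of this value and the number of heavy components of $B$.

There are polynomially many signatures. If two covers have the same signature, then their exposures differ by less than $\varepsilon$ or are both at least $Z$.

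**Lemma 3.** *Consider the inner covers $B$ with a given signature.*

*(a) For a rational constant $\sigma$, one that minimizes $\operatorname{opt}(B)+\sigma x(B)$ can be found in polynomial time.*

*(b) Covers attaining all vertices of the convex hull of the points $(x(B),\operatorname{opt}(B))$ can be listed in $N^{O(\log N)}$ time.*

*Proof.* We build an acyclic digraph whose nodes record a position and the signature accumulated so far. An arc appends either a gap followed by an inner covered interval, or the final gap. The covers with the given signature correspond to the paths between two specified nodes. The digraph has polynomial size, and both $x$ and $\operatorname{opt}$ are additive along paths. This proves (a).

Part (b) is Gusfield's doubling argument [8]; see also [9]. The polygon of the paths with at most $2\ell$ arcs between two nodes is the convex hull of polynomially many Minkowski sums, each of two polygons for at most $\ell$ arcs. A planar Minkowski sum has at most as many vertices as its two summands together. Hence each of the $O(\log n)$ doublings multiplies the number of vertices by $n^{O(1)}$. ∎

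## 4 Polynomial-Time and Quasi-Polynomial-Time Solvable Cases

### 4.1 Piecewise Linear Cost Functions

Let $g\not\equiv0$ be continuous and piecewise linear; the case $g\equiv0$ is trivial. Let $X$ be its largest breakpoint, let $\delta$ be the length of its shortest piece, and put $\varepsilon:=\delta/3$. Then $g=0$ on $[0,\delta]$. A breakpoint is *convex* if the slope increases there. It is a *valley* if the slope changes from negative to positive.

**Lemma 4.** *(a) If $g$ has a valley, then it is not tame. If it has no valley, then every $1$-stable pair $(x,y)$ satisfies $y>\delta$.*

*(b) If $g$ takes a negative value, then one of the following holds.*

1. *There is a convex breakpoint $\kappa$ such that $(\kappa,\kappa)$ is $K$-stable for all $K$.*
2. *For every sufficiently large $r$, all $x\ge0$ and all $y_1,\dots,y_r>\varepsilon$ satisfy $g(x+\sum_i y_i)\le g(x)+\sum_i g(y_i)$.*

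*Proof.* (a) If $x$ is a valley, then $(x,\delta/K)$ is $K$-stable. If there is no valley, then $g$ is non-increasing on $[x,x+\delta]$ for every descent point $x$. Since $g(y)=0$ for $y\le\delta$, the second claim follows.

(b) Write $g(t)=\sigma_\infty t+h(t)$, where $h$ equals a constant $b$ on $[X,\infty)$. Let $\mu:=\inf_{t>0}g(t)/t<0$.

Suppose that $h$ takes a negative value, or that $h\ge0$, $b>0$ and $h$ has a positive zero. Then the infimum is attained at a largest point $\kappa$. The function $g(t)-\mu t$ is non-negative, vanishes at $\kappa$, and is positive beyond $\kappa$. So the left slope at $\kappa$ is at most $\mu<0$, and the right slope exceeds $\mu$. Moreover, $g((k+1)\kappa)>(k+1)g(\kappa)$ for all $k\ge1$. This is the first alternative.

Otherwise $h\ge0$, and either $b=0$ or $h$ is bounded away from zero on $[\varepsilon,\infty)$. For large $r$ we then have $h(x+\sum_i y_i)=b\le h(x)+\sum_i h(y_i)$, which is the second alternative. ∎

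Tameness only concerns equal lengths $y$. We extend it to unequal lengths and to starting points on the left of a descent point.

**Lemma 5.** *Let $g\ge0$ be tame. Every sufficiently large $r$ has the following property. If $v$ is a descent point, $0\le z\le v$, and $y_1,\dots,y_r>\varepsilon$, then some non-empty $S\subseteq[r]$ satisfies*
$$g(z+y(S))\le g(v)+\sum_{i\in S}g(y_i).$$

*Proof.* Let $g$ have $L$ pieces and no $K$-stable pair, and let $r\ge K^2L+K\lceil X/\varepsilon\rceil$. We build $S$ in rounds. Each round starts with $z\le v$, where $v$ is a descent point, and with at least $K^2L$ unused numbers.

For each unused $y_i$, choose $k_i\in[K]$ with $g(v+k_iy_i)\le g(v)+k_ig(y_i)$. By the pigeonhole principle, $K$ indices share both the value $k_i=k$ and a piece containing $v+ky_i$. Let $S'$ consist of $k$ of them. Since $g$ is affine on that piece,
$$g(v+y(S'))=\frac1k\sum_{i\in S'}g(v+ky_i)\le g(v)+\sum_{i\in S'}g(y_i).$$
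Add $S'$ to $S$, and increase both $z$ and $v$ by $y(S')$. If now $g(z)\le g(v)$, stop. Otherwise, replace $v$ by the leftmost minimizer of $g$ on $[z,v]$. This point exceeds $z$, so it is a descent point, and the next round starts.

The quantity $g(v)-\sum_{i\in S}g(y_i)$ never increases, so $S$ is as required when we stop. Each round uses at most $K$ numbers and increases $z$ by more than $\varepsilon$. As $g\ge0$, no descent point exceeds $X$. Hence we stop before fewer than $K^2L$ numbers remain at the start of a round. ∎

**Theorem 6.** *If $f$ is continuous and piecewise linear and $g$ is tame, then $f$-Interval Ordering is solvable in polynomial time.*

*Proof.* By Lemma 4, $g$ has no valley, and if it takes a negative value, then the second alternative of Lemma 4(b) holds. Choose a constant $r\ge X/\varepsilon+1$ that is large enough for this alternative or for Lemma 5, whichever applies.

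We use signatures with $Z:=X$. The candidates are $\mathcal A_r$, $\mathcal B_r$, and the covers from Lemma 3(a) for all signatures and all slopes $\sigma$ of $g$. We show that one of them is optimal.

Call a cover *safe* if its exposure has distance at least $\varepsilon$ from every convex breakpoint. Suppose first that some optimal cover $B^*$ is safe. Let $\ell$ be the affine function of a piece containing $x(B^*)$, taking the last piece if $x(B^*)\ge X$. Let $B$ be the candidate for the slope of $\ell$ and the signature of $B^*$. At distance less than $\varepsilon$ from $x(B^*)$ there is at most one breakpoint, and it is not convex. Thus $g(x(B))\le\ell(x(B))$, which also holds if both exposures are at least $X$. Consequently,
$$\operatorname{opt}(B)+g(x(B))\le\operatorname{opt}(B)+\ell(x(B))\le\operatorname{opt}(B^*)+g(x(B^*)),$$
and $B$ is optimal.

Now assume that no optimal cover is safe. Let $B^*$ be an optimal cover with the largest exposure $x^*$, and let $\kappa$ be the convex breakpoint with $|x^*-\kappa|<\varepsilon$.

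*Case 1: the left slope at $\kappa$ is non-negative.* Then $g$ is non-decreasing on $[\kappa-\delta,\kappa+\delta]$. Among the optimal covers with exposure in $(\kappa-\varepsilon,\kappa+\varepsilon)$, let $B$ have the smallest exposure $x$, and apply Lemma 2(b) to it.

If some $y_i\le\varepsilon$, then $g(y_i)=0$, and we obtain an optimal cover with exposure $x-y_i$. By the choice of $B$, this exposure lies in $(\kappa-2\varepsilon,\kappa-\varepsilon]$. That cover is safe, a contradiction. So all $y_i$ exceed $\varepsilon$. Their sum is less than $X+\varepsilon$, and therefore $B\in\mathcal B_r$.

*Case 2: the left slope at $\kappa$ is negative.* Since $\kappa$ is not a valley, $g$ is non-increasing on $[\kappa-\delta,\kappa+\delta]$. By Lemma 2(a) and the maximality of $x^*$, all components of $B^*$ are heavy. If there are fewer than $r$ of them, then $B^*\in\mathcal A_r$. So assume there are at least $r$.

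If $g$ took a negative value, Lemmas 2(a) and 4(b) would give an optimal cover with larger exposure. Hence $g\ge0$. Likewise, Lemma 5 with $z=v=x^*$ shows that $x^*$ is not a descent point. Thus $x^*>\kappa$, and $g$ is constant on the piece starting at $\kappa$.

Let $B$ be the candidate for slope $0$ and the signature of $B^*$. Then $\operatorname{opt}(B)\le\operatorname{opt}(B^*)$. If $x(B)\ge\kappa$, then $x(B)$ lies in the same piece as $x^*$, and $B$ is optimal.

Otherwise $x^*-\varepsilon<x(B)<\kappa$. The cover $B$ has at least $r$ heavy components. Lemma 2(a) and Lemma 5, with $z=x(B)$ and $v=\kappa$, give a cover of cost at most $\operatorname{opt}(B)+g(\kappa)$. This cover is optimal, and its exposure exceeds $x(B)+\varepsilon>x^*$, a contradiction. ∎

### 4.2 Polynomial Cost Functions

Let $g$ be a polynomial of degree at least two without a local minimum in $(0,\infty)$ and without a flat saddle. We use the notation of (1). Let $M$ be the local maximum point of $g$ in $(0,\infty)$, and put $M:=\infty$ if there is none. Then $G:=|g|$ is strictly increasing on $[0,M)$. If $M<\infty$, then $c>0$ and $g$ is strictly decreasing on $[M,\infty)$. The leading coefficient of $g$ is positive exactly if $c>0$ and $M=\infty$.

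We first deal with large lengths.

**Lemma 7.** *Let $H\in\{g,-g\}$ have positive leading coefficient. There is a constant $Z$ such that $H(\sum_i y_i)>\sum_i H(y_i)$ for any two or more positive numbers $y_i$ with sum at least $Z$.*

*Proof.* There is a $z_0$ with $H'(z+t)>H'(t)$ for all $z\ge z_0$ and $t\ge0$. Integration gives $H(z+y)>H(z)+H(y)$ for $z\ge z_0$ and $y>0$. If some $y_i\ge z_0$, we add the other numbers to it one at a time. Otherwise $\sum_iH(y_i)=O(\sum_i y_i)$, whereas $H$ grows at least quadratically. ∎

The next lemma bounds how many exchanges from Lemma 2 can fail to improve a cover. The sign $\pm$ means $+$ if $c<0$ and $-$ if $c>0$.

**Lemma 8.** *Fix $\varepsilon>0$. Let $0<x<Z$ and $x\le M-\varepsilon$. Let $y_1,\dots,y_r\ge2^{-N}$ have sum less than $Z$, and less than $x$ if $c>0$. Suppose that*
$$|G(x\pm y(S))-G(x)|\le\sum_{i\in S}G(y_i)\qquad\text{for all }S\subseteq[r].\tag{2}$$
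*Then $r=O(\log N)$. If $g$ has no saddle, then $r=O(1)$.*

*Proof.* We choose a small constant $\rho<\varepsilon$, then a large constant $\Gamma\ge4$, and then a small constant $\eta<\rho/2$. At most $Z/\eta$ numbers exceed $\eta$. We discard them, so all $y_i\le\eta$.

If $x<\rho$, then no number remains, because $G$ is strictly convex on $[0,2\rho]$ and every singleton would violate (2). If $x$ has distance at least $\rho$ from zero and from all saddles, then again no number remains. Indeed, for $S=\{i\}$ the left side of (2) is $\Omega(y_i)$ and the right side is $O(y_i^2)$. This proves the claim for $g$ without saddles.

Now let $s:=|x-m|<\rho$ for a saddle $m$. Then $m<M$, so $c_m$ has the sign of $c$. We have
$$|G(x\pm t)-G(x)|=\Omega\big(t(s+t)^{q-1}\big).\tag{3}$$
For $t\le\rho$ this follows by integrating $G'(z)=\Theta(|z-m|^{q-1})$, and for larger $t<Z$ it follows by monotonicity. If $q<p$, singletons again violate (2). As $m$ is not flat, we may therefore assume $q=p$ and $|c_m|\ge|c|$.

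For singletons, (2) and (3) give $y_i=\Omega(s)$. If $j$ numbers are at most $\Gamma s$, then applying (2) and (3) to all of them gives $(js)^p=O(j\Gamma^ps^p)$. Hence $j=O(1)$.

Finally, consider distinct indices with $y_i\ge y_j>\Gamma s$, and let $S=\{i,j\}$. Expanding $G$ at $m$ shows that the left side of (2) is at least
$$|c|(y_i+y_j-s)^p-O(s^p)-O(y_i^{p+1})\ \ge\ |c|\big(y_i^p+\tfrac54y_i^{p-1}y_j\big)-O(y_i^{p+1}).$$
Here we used $p(y_j-s)\ge\frac32y_j$ and $s^p\le\Gamma^{-p}y_i^{p-1}y_j$. The right side is at most $|c|(y_i^p+y_i^{p-1}y_j)+O(y_i^{p+1})$. Thus $y_j=O(y_i^2)$, and $y_j\le y_i^{3/2}$ by the choice of $\eta$. Only $O(\log N)$ numbers in $[2^{-N},\eta]$ can be pairwise related in this way. ∎

**Theorem 9.** *Let $f$ be a polynomial of degree at least two such that $g$ has neither a local minimum in $(0,\infty)$ nor a flat saddle. Then $f$-Interval Ordering is solvable in $N^{O(\log N)}$ time. If moreover $g'$ has no multiple positive root, it is solvable in polynomial time.*

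*Proof.* Let $B$ be an optimal inner cover of a window $V$, and let $x:=x(B)$. We may assume that $B$ is neither empty nor the union of all inner input intervals, since we can test these two covers.

If the leading coefficient of $g$ is negative, then $|V|<Z$, since otherwise the empty cover is cheaper by Lemma 7. If it is positive, then $x<Z$, since otherwise appending an inner input interval not contained in $B$ lowers the cost.

Fix a small constant $\varepsilon$. If $M<\infty$, we require that $g$ is concave on $[M-2\varepsilon,M+2\varepsilon]$, and we enlarge $Z$ to at least $M+2\varepsilon$.

*Case 1: $x\le M-\varepsilon$.* Take the numbers $y_i$ from Lemma 2(a) if $c<0$, and from Lemma 2(b) if $c>0$. The optimality of $B$ gives (2). By Lemma 8, $B\in\mathcal A_r\cup\mathcal B_r$ with $r=O(\log N)$, and with $r=O(1)$ if there is no saddle.

*Case 2: $x\ge M$.* Since $g\ge0$ on $[0,M]$ and $g$ decreases beyond $M$, Lemma 2(a) gives $\operatorname{last}(C)>M$ for every component $C$. So $B$ has at most $Z/M$ components.

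*Case 3: $M-\varepsilon<x<M$.* All covers with the signature of $B$ have their exposure in a range where $g$ is concave. On these covers, the cost is a concave function of the point $(x,\operatorname{opt})$. Hence one of the covers from Lemma 3(b) is optimal. This proves the first claim.

For the second claim, there is no saddle, and it remains to treat Case 3 in polynomial time when $g''(M)<0$. Let $t:=M-x$. For $y\le t$, we have $g(x)-g(x-y)=\Omega(ty)$ and $g(y)=O(y^2)$. So for a small constant $\gamma$, every inner input interval of length at most $\gamma t$ lies in $B$, since appending it would otherwise lower the cost.

The components of length at most $M$ have non-negative $\operatorname{opt}$. Let $\ell$ be their total length. Removing them does not lower the cost, so $g(x+\ell)\ge g(x)$. For small $\varepsilon$, this forces $\ell\le3t$. Hence at most $3/\gamma+Z/M$ components are longer than $\gamma t$, and $B\in\mathcal A_r$ for a constant $r$. ∎

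## 5 Hardness Results

As in [1, 2], our reductions encode a sum in the exposed length of one long interval. We describe their common layout first.

Take a Choice Sum instance. Let $P\ge1$ be the sum of the numbers in its sets, and assume $T\le P$. Each reduction chooses a point $x_0>0$, a slope $\lambda$ and a scale $\theta>0$. We put
$$\varphi(t):=g(t)-\lambda t.$$
The *weight* of a sequence is the sum of $\varphi$ over its exposed lengths.

For each $i\in[k]$, we build a set of intervals, called a *gadget*, and specify numbers $\ell_i$ and $w_i$. For every $u\in U_i$, the gadget has a *proper* sequence of some of its intervals that covers length $\ell_i+\theta u$ and has weight $w_i$. The gadgets are placed side by side inside one further interval $I$ of length $x_0+\theta T+\sum_i\ell_i$. In each construction they fit, because their total length exceeds $\sum_i\ell_i$ by less than $x_0$. The threshold is
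$$W:=\lambda|I|+\sum_iw_i+\varphi(x_0).$$

Consider any ordering. Let $\ell_i'$ and $w_i'$ be the covered length and the weight of the intervals of gadget $i$ that precede $I$. Intervals after $I$ cost nothing. The *excess* of the ordering, that is, its cost minus $W$, therefore equals
$$\sum_i(w_i'-w_i)+\varphi(x)-\varphi(x_0),\qquad\text{where }x=x_0+\theta T-\sum_i(\ell_i'-\ell_i).\tag{4}$$
For a yes-instance, proper sequences achieve excess zero. So it only remains to show that for a no-instance every ordering has positive excess.

### 5.1 NP-Hardness for Piecewise Linear Cost Functions

We first move a stable pair to a position that is suitable for a gadget.

**Lemma 10.** *Suppose that $g$ is continuous and piecewise linear, is not tame, and has no valley. Given $k$, one can find in $k^{O(1)}$ time a rational $k$-stable pair $(\kappa,y)$ such that $\kappa$ is a convex breakpoint and either $y=\kappa$ or $y$ is an interior point of a piece with positive slope.*

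*Proof.* Suppose that $g$ takes a negative value. The second alternative of Lemma 4(b), together with Lemma 4(a), would make $g$ tame. So the first alternative holds and provides the pair.

Now let $g\ge0$. Put $K_0:=\lceil X/\delta\rceil$ and take a $(K_0+k)$-stable pair $(x,z)$. By Lemma 4(a), $z>\delta$. Define
$$\underline g(t):=\min_{t'\ge t}g(t')\qquad\text{and}\qquad\psi(i):=\underline g(x+iz)-i\,g(z)\quad\text{for }i=0,\dots,K_0+k.$$
Let $j$ be the largest minimizer of $\psi$. Since $\underline g=g$ on $[X,\infty)$, stability gives $\psi(i)>g(x)\ge\psi(0)$ for $i\ge K_0$. Hence $j<K_0$.

Let $\kappa$ be the leftmost minimizer of $g$ on $[x+jz,\infty)$. If $\kappa>x+jz$, then $\kappa$ is a descent point. If $\kappa=x+jz$, then $g(x+jz)-jg(z)=\psi(j)\le g(x)$. Stability then forces $j=0$, so $\kappa=x$ is again a descent point. The right slope at $\kappa$ is non-negative, so $\kappa$ is a convex breakpoint.

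For $i\in[k]$ and $t\ge\kappa+iz$, the choice of $j$ gives
$$g(t)\ge\underline g(x+(j+i)z)>g(\kappa)+i\,g(z).\tag{5}$$
In particular, $g(t)>g(z)$ for all large $t$. So there is a largest $y$ with $g(y)=g(z)$, and the right slope at $y$ is positive. As $y\ge z$, the pair $(\kappa,y)$ is $k$-stable by (5). By continuity, it stays $k$-stable when $y$ is slightly increased.

To find such a pair, we try every convex breakpoint $\kappa$. The $k$ stability conditions are piecewise linear in $y$, with coefficients of $O(\log k)$ bits. Together with the breakpoints of $g$, they divide the line into $O(k)$ open intervals on which no condition changes. We test one point in each. ∎

**Theorem 11.** *If $f$ is continuous and piecewise linear and $g$ is not tame, then $f$-Interval Ordering is NP-complete.*

*Proof.* If $g$ has a valley, then $f$ has a kink with slopes $c_1<f'(0)<c_3$ on its left and right. NP-hardness in this case is [2, Theorem 16].

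Otherwise, we reduce from Subset Sum with numbers $u_1,\dots,u_k$. Take $(\kappa,y)$ from Lemma 10, and let $\sigma_1<\sigma_2\le0$ be the slopes at $\kappa$. Put $x_0:=\kappa$ and $\lambda:=(\sigma_1+\sigma_2)/2<0$. Then
$$\varphi(\kappa+t)=\varphi(\kappa)+\tfrac12(\sigma_2-\sigma_1)|t|\qquad\text{for }|t|\le\delta.$$
With $t:=\theta u_i$, gadget $i$ is defined as follows.

- If $y=\kappa$, it consists of $[0,\kappa-t/2)$ and $[0,\kappa+t/2)$. Each of them alone is a proper sequence.
- If $g$ has slope $\sigma>0$ at $y$, it consists of $J=[0,y+v)$ and $J'=[-t,v)$, where $v:=|\lambda|t/\sigma$. The proper sequences are $(J)$ and $(J',J)$. The second covers $t$ more and costs $\sigma v=|\lambda|t$ less, so their weights agree.

Call the intervals other than $J'$ *long*. A sequence within a gadget that contains a long interval covers length $\ell_i$ or $\ell_i+t$, and has weight $w_i$ or $w_i+|\lambda|t$.

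Consider a no-instance. If every gadget has a long interval before $I$, then $0<|x-\kappa|\le\theta P$ in (4), so the excess is positive. If exactly $j\ge1$ gadgets have none, then the excess is at least
$$g(\kappa+jy)-g(\kappa)-j\,g(y)-O(\theta P).$$
By stability, this is positive for a sufficiently small $\theta$ with polynomially many bits. ∎

Tameness is decidable. A function with a valley is not tame, so assume there is none. For $y>\delta$ and $k\ge K_0$, the point $x+ky$ lies in the last piece, and the stability inequality is affine in $k$. Hence $g$ is not tame exactly if, for every real $K\ge K_0$, some $K_0$-stable pair also satisfies the inequality for $k=K$. This is a first-order sentence over the reals and can be decided by Tarski's method [10].

The sequence of slopes alone does not determine the complexity. For a rational $w>0$, let $g$ interpolate
$$(0,0),\ (1,0),\ (2,2),\ (3,1),\ (3+w,1),\ (4+w,2)$$
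and be constant afterwards. If $w<1$, the pair $(3,1)$ is $K$-stable for all $K$, and the problem is NP-complete. If $w\ge1$, checking the ranges $y\le1$, $1<y\le2$ and $y>2$ shows that no pair is $1$-stable, and the problem is in P.

### 5.2 NP-Hardness for Polynomial Cost Functions

Let $g$ be a polynomial of degree $d\ge2$. Throughout, $\gamma>0$ is a sufficiently small rational constant, and the constants hidden in our estimates do not depend on it. We use three observations.

*Growth.* If $\lambda=g'(x_0)$ and $g$ is convex between $x_0$ and $x$, then
$$\varphi(x)-\varphi(x_0)=\Omega(|x-x_0|^d).\tag{6}$$
Indeed, $\varphi$ is monotone on this range. Its $d$-th finite difference with step $(x-x_0)/d$ has absolute value $\Theta(|x-x_0|^d)$, and this value is at most $2^d(\varphi(x)-\varphi(x_0))$.

*Balancing.* Let $0<a\le\gamma b$, $b\le\gamma$ and $|\lambda|\le1$. If $t\ge0$ is sufficiently small compared with $ab^{p-1}$, then there are $\tilde a,\tilde b$ with
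$$\tilde a+\tilde b=a+b+t,\qquad\varphi(\tilde a)+\varphi(\tilde b)=\varphi(a)+\varphi(b),\qquad|\tilde a-a|=O(t/b^{p-1}).\tag{7}$$
Adding $t$ to $b$ changes the weight by $O(t)$. We can undo this by shifting length between the two numbers, which changes the weight at rate $\Omega(b^{p-1})$.

*Precision.* All intervals below have length $O(1)$. Moving each endpoint by at most $\xi$ therefore changes the cost of any ordering by $O(n^2\xi)$. We choose the small parameters of a reduction one after another, ending with $\theta$. It always suffices to take each of them as about a fixed power of the previous one divided by $nP$.

For no-instances, we obtain an excess of at least a fixed power of $\theta$. So we can approximate irrational endpoints by bisection to $O(\log(n/\theta))$ bits, and round the threshold after raising it by half of this excess. The reductions then run in time polynomial in the input size and $\log(1/\theta)$.

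**Lemma 12.** *Let $c>0$, and let $m>0$ be a local minimum or a flat saddle with $q>p$. Then $f$-Interval Ordering is NP-hard.*

*Proof.* We reduce from Subset Sum with all numbers in a range $[4Q,5Q]$. This restriction is harmless. Given $k$ numbers with sum $Q$, append $k$ zeros, add $4Q$ to every number, and add $4kQ$ to the target.

Let $u_1,\dots,u_k$ be such an instance. For a small rational $a>0$, put $\lambda:=g(a)/a$ and $\theta:=a/(3Q)$. Let $x_0$ be the point just to the right of $m$ with $g'(x_0)=\lambda$. Then $x_0-m=\Theta(a^{(p-1)/(q-1)})$.

For a suitable inverse-polynomial $a$, the function $g$ is convex on $[x_0-2ka,x_0+2ka]$. For a local minimum, this holds because $g$ is convex near $m$. For a saddle, $g$ is convex just to the right of $m$, and $q>p$ lets us ensure $x_0-m>2ka$.

Let $t:=\theta u_i\in[4a/3,5a/3]$. As $a\to0$, the function $v\mapsto\varphi(av)/a^p$ converges uniformly on $[0,2]$ to $c(v^p-v)$. Hence $\varphi(t)=\Omega(a^p)$ and $\varphi(t/2)<0$. So some $z\in(0,t/2)$ satisfies $\varphi(z)+\varphi(t-z)=0$. The same convergence gives $z=\Omega(a)$, and thus $\varphi(t-z)=-\varphi(z)=\Omega(a^p)$.

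Gadget $i$ consists of $[0,t-z)$ and $[0,t)$, with $\ell_i=w_i=0$. The proper sequences are the empty sequence and both intervals in this order. Every other sequence has weight $\Omega(a^p)$.

We always have $|x-x_0|\le2ka$ in (4). For a no-instance, some sequence is not proper or $|x-x_0|\ge\theta$. By (6), the excess is $\Omega(\min\{a^p,\theta^d\})$. ∎

For $q=p$, we give the gadgets geometrically decreasing sizes.

**Lemma 13.** *Let $c>0$, and let $m$ be a flat saddle with $q=p$. Then $f$-Interval Ordering is NP-hard.*

*Proof.* Here $p\ge3$ is odd and $0<c_m<c$. We reduce from Subset Sum. Gadget $i$ has size parameter $y_i:=\gamma^{i+1}$. Choose a rational $x_0=m+s$, where $s>0$ is sufficiently small compared with $y_k$, and put $\lambda:=g'(x_0)>0$.

*Construction.* Fix $i$ and write $y:=y_i$. Put $R_0:=y+y/\gamma$ and $R_j:=(1-\gamma^2)^{j-1}y/\gamma$ for $j\ge1$. Let $h$ be the first index with $R_h\le\lambda$, so $h=O(\gamma^{-2}\log(1/\lambda))$. Define $z_j:=R_j-R_{j+1}$ for $j<h$ and $z_h:=R_h$. Then $z_0=y$, $z_1=\gamma y$, and $z_j+\dots+z_h=R_j$.

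The *left chain* consists of the intervals $[0,z_0+\dots+z_j)$ for $0\le j\le h$. The *right chain* is its mirror image within $[0,R_0+y)$. In the left chain only, we then replace $z_1$ and $z_0$ by the numbers from (7) with $t=\theta u_i$. The gadget consists of both chains. Each complete chain, ordered by increasing length, is a proper sequence, with $\ell_i=R_0$ and $w_i=\sum_j\varphi(z_j)$.

*Analysis for $\theta=0$.* We compare an ordering with one that uses proper sequences, which has cost $W$. We have $z_j\le\gamma R_j$ for $j<h$, and $z_j\le\gamma y$ for $1\le j<h$. Also $g(z_h)\le\lambda z_h/2$. As $p\ge3$, this gives
$$\sum_{j'\ge j}g(z_{j'})\le O(\gamma)R_j^p+\frac{\lambda R_j}2\qquad\text{and}\qquad\sum_{j\ge1}g(z_j)\le O(\gamma)y^p+O(s).\tag{8}$$

Call a gadget *mixed* if intervals of both chains precede $I$. If gadget $i$ is not mixed, it covers length $\ell_i-Y_i$, where $Y_i$ is zero or some $R_j$. Since $g$ is convex near zero, it costs at least as much as the corresponding prefix of a proper sequence. Let $Y:=\sum Y_i$. By (8), the unmixed gadgets together save at most $O(\gamma)Y^p+\lambda Y/2$.

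In a mixed gadget, the first interval of each chain has exposed length at least $y_i$. So the gadget costs at least $2g(y_i)$. By (8), this exceeds the cost of a proper sequence by at least $(c-O(\gamma))y_i^p-O(s)$. The gadget covers length at most $\ell_i+y_i$.

Suppose that some gadget is mixed, and let $y$ be the largest parameter of a mixed gadget. Then $x\ge m+Y-y/(1-\gamma)$. All relevant points lie within $O(\gamma)$ of $m$, where $g$ is increasing. Hence the excess is at least
$$(c-O(\gamma))y^p-O(\gamma)Y^p+(c_m\pm O(\gamma))\Big(Y-\frac y{1-\gamma}\Big)^p-O(ks).$$
If $Y\le4y$, this is at least $(c-c_m-O(\gamma))y^p-O(ks)$. If $Y>4y$, the third term is $\Omega(Y^p)$ and outweighs the second. In both cases, the excess is $\Omega(y_k^p)$.

Suppose that no gadget is mixed and $Y>0$. Then $Y\ge\lambda/2$. Convexity to the right of $m$ gives
$$g(x_0+Y)-g(x_0)\ge\max\{\lambda Y,\ c_mY^p/2\}\ge\tfrac34\lambda Y+\tfrac18c_mY^p.$$
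So the excess is at least $\lambda Y/4\ge\lambda^2/8$.

*Analysis for small $\theta>0$.* The bounds above persist up to a factor of two. In every remaining ordering, each gadget uses exactly one chain before $I$, including its longest interval. Then $\ell_i'-\ell_i\in\{0,\theta u_i\}$, and $w_i'\ge w_i$ by convexity. For a no-instance, $\theta\le|x-x_0|\le s$. By (4) and (6), the excess is $\Omega(\theta^d)$. ∎

For $c<0$, we reduce from the general Choice Sum problem, since we need this in Sections 5.3 and 6.

**Lemma 14.** *Let $c<0$, and let $m>0$ be a critical point with $g'<0$ just to its left. Suppose that*
$$e(t):=g(m+t)-g(m)-g(t)$$
*is positive for small $t>0$. Let $\omega$ be the order of its zero at $t=0$, and put $\beta:=\max\{1,\omega-q+1\}$. Then Choice Sum with $k$ sets reduces to $f$-Interval Ordering in time polynomial in the input size and $\beta^k$. In the resulting instance, every exposed part has at most $2k+1$ components.*

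*Proof.* Let $y_1:=\gamma$ and $y_{j+1}:=\gamma y_j^\beta$ for $j<2k$. Choose a rational $x_0=m-s$, where $s>0$ is sufficiently small compared with $y_{2k}$, and put $\lambda:=g'(x_0)<0$. The function $g$ is convex on $[x_0-s,x_0+s]$. Let $\theta$ be sufficiently small compared with $s$.

*Construction.* For gadget $i$, let $b:=y_{2i-1}$ and $a:=y_{2i}$. For $u\in U_i$, let $a_u,b_u$ be the numbers from (7) with $t=\theta u$. The gadget consists of
$$A:=[0,\max_u a_u)\qquad\text{and}\qquad J_u:=[a_u,a_u+b_u)\quad\text{for }u\in U_i.$$
The sequences $(J_u,A)$ are proper, with $\ell_i=a+b$ and $w_i=\varphi(a)+\varphi(b)$. The intervals $J_u$ intersect pairwise. So every covered area within a gadget has at most two components, which gives the bound $2k+1$.

Call an ordering *complete* if, in every gadget, $A$ and at least one $J_u$ precede $I$.

*Incomplete orderings.* For $s=\theta=0$, a gadget consists of two touching intervals of lengths $a$ and $b$, the latter in several copies. An incomplete ordering leaves a non-empty set $S\subseteq[2k]$ of these lengths uncovered before $I$. Let $j:=\min S$. We have $y(S)-y_j\le2\gamma y_j^\beta$ and $g(y_i)<0$ for all $i$. So the excess is
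$$g(m+y(S))-g(m)-\sum_{i\in S}g(y_i)\ \ge\ e(y_j)-O(\gamma)\,y_j^{q-1+\beta}=\Omega(y_{2k}^\omega),$$
because $q-1+\beta\ge\omega$. This bound persists for our small $s$ and $\theta$.

*Complete orderings.* Fix gadget $i$, and let $J_u$ be the first of its intervals other than $A$. Let $a'$ and $b'$ be the exposed lengths of $A$ and $J_u$. They are close to $a$ and $b$, and $b'\le b_u$. Since $|A\cup J_u|=a_u+b_u$, we also have
$$D:=a_u+b_u-a'-b'\ge0.$$
The function $-\varphi'=|g'|-|\lambda|$ is increasing and at least $|\lambda|$ on $[a/2,2b]$. By the mean value theorem, there are $\sigma_b\ge\sigma_a\ge|\lambda|$ with
$$\varphi(a')+\varphi(b')-w_i=\sigma_a(a_u-a')+\sigma_b(b_u-b')\ge|\lambda|D.$$
Every other interval of the gadget has an exposed length $t=O(\theta P/b^{p-1})$, and so $\varphi(t)=g(t)+|\lambda|t\ge|\lambda|t/2$. Together,
$$w_i'-w_i\ge\tfrac12|\lambda|\cdot|\ell_i'-\ell_i-\theta u|.$$

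For a no-instance, the selected numbers $u$ do not sum to $T$. Hence the deviations $|\ell_i'-\ell_i-\theta u|$ sum to at least $\theta/2$, or $|x-x_0|\ge\theta/2$. Since $|x-x_0|\le s$, (4) and (6) give an excess of $\Omega(\min\{|\lambda|\theta,\theta^d\})$. ∎

**Theorem 15.** *Let $f$ be a polynomial of degree at least two such that $g$ has a local minimum in $(0,\infty)$ or a flat saddle. Then $f$-Interval Ordering is NP-complete.*

*Proof.* Lemmas 12 and 13 cover $c>0$. Let $c<0$. At a local minimum, Lemma 14 applies with $\omega=\min\{p,q\}$. At a flat saddle, it applies with $\omega=p\le q$. In both cases $\beta=1$, so the reduction takes polynomial time. ∎

For a cubic, $g'$ has at most one positive root, and this root is simple. Theorems 9 and 15 thus give the following.

**Corollary 16.** *Let $f(x)=a_3x^3+a_2x^2+a_1x+a_0$ have rational coefficients. Then $f$-Interval Ordering is NP-complete if $a_2<0<a_3$, and polynomial-time solvable otherwise.*

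### 5.3 Quasi-Polynomial Running Time Lower Bound

Lemma 8 leaves room for logarithmically many lengths, each roughly the square of the previous one. Lemma 14 with $\beta=2$ uses exactly such lengths.

**Theorem 17.** *Let $f$ be the polynomial of degree nine with $f(0)=0$ and*
$$f'(x)=-v^2(1+3v+3v^2),\qquad\text{where }v=x(1-x).$$
*Then $f$-Interval Ordering is solvable in $N^{O(\log N)}$ time. Assuming ETH, it is not solvable in $N^{o(\log N)}$ time, and it is not NP-hard.*

*Proof.* We have $g=f$. Since $1+3v+3v^2>0$ for all real $v$, the function $g$ is strictly decreasing, and $m=1$ is its only positive critical point. Moreover,
$$g'(t)=-t^2-t^3+O(t^4)\qquad\text{and}\qquad g'(1+t)=-t^2+t^3+O(t^4).$$
Thus $p=q=3$ and $c=c_m=-1/3$. The saddle is not flat, and Theorem 9 gives the upper bound. NP-hardness would therefore give a quasi-polynomial algorithm for 3-SAT, contradicting ETH.

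The same expansions give $e(t)=t^4/2+O(t^5)$, so Lemma 14 applies with $\beta=2$. Take a Subset Sum instance with $\nu$ numbers of $O(\nu)$ bits, and split it into $k=\lceil\sqrt\nu\,\rceil$ groups. In $2^{O(\sqrt\nu)}$ time, we obtain an equivalent instance of length $N=2^{O(\sqrt\nu)}$. An $N^{o(\log N)}$-time algorithm would decide it in $2^{o(\nu)}$ time, contradicting ETH. ∎

## 6 Parameterized Complexity

Let $\alpha_{\mathcal I}$ be the largest number of components of an exposed part over all orderings. Pawlowski and Froese [2] gave an $n^{O(\alpha_{\mathcal I})}$-time algorithm and asked whether the problem is fixed-parameter tractable for this parameter. Under ETH, this already fails for a cubic.

**Theorem 18.** *Assuming ETH, $f$-Interval Ordering with $f(x)=x^3-x^2$ is not fixed-parameter tractable with respect to $\alpha_{\mathcal I}$.*

*Proof.* Lemma 14 applies at the local minimum $m=2/3$ with $\beta=1$. Split a Subset Sum instance with $\nu$ numbers of $O(\nu)$ bits into $k$ groups, where $k$ is a constant. In $2^{O(\nu/k)}\nu^{O(1)}$ time, we obtain an equivalent instance with $\alpha_{\mathcal I}\le2k+1$. A fixed-parameter algorithm would then solve Subset Sum in $2^{O(\nu/k)}\nu^{O(1)}$ time, where the constant in $O(\nu/k)$ does not depend on $k$. For large $k$, this contradicts ETH. ∎

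## 7 Conclusion

For rational data, we separated the polynomial-time solvable from the NP-complete cases among all continuous piecewise linear cost functions. Among all polynomials, we separated the quasi-polynomial-time solvable from the NP-complete cases. In both classes, the complexity depends on how an exposed length behaves when many pieces are merged into it or split off from it.

Several questions remain open. When $g'$ has multiple positive roots, we have not determined exactly which polynomials in Theorem 9 admit polynomial-time algorithms. Theorem 17 shows that, under ETH, not all of them do. Our classification also does not cover discontinuous functions such as fixed charges, and our reductions use non-integral endpoints. Finally, the exponent in Theorem 6 depends on $f$, and we do not know whether one exponent suffices for all tame functions.
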